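# Size-constrained graph partitioning polytope: a short proof for the 2-partition facets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the polytope of partitions of a complete graph into subsets whose sizes lie between $F_L\ge 3$ and $F_U$. Özsoy and Labbé gave sufficient conditions for a 2-partition inequality on two nonempty node sets to define a facet of this polytope. We prove their principal theorem by applying one identity five times to a single partition. The same identity, with at most one dummy node, gives their five companion theorems, except for one case in which we show that the statement is false. That case is partitioning into triples when the smaller of the two node sets has at least two nodes.

---

The leading result of Özsoy and Labbé [8] is their Theorem 7.1 on the 2-partition inequalities. It applies when two subsets of a partition can each gain or lose a node. Their Theorems 7.2–7.6 treat more rigid size bounds. In this paper we prove Theorems 7.1–7.5 in full, and we determine exactly when the conclusion of Theorem 7.6 holds under its hypotheses. The other classes of inequalities in [8] are not considered.

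The proof of Theorem 7.1 consists of the three short lemmas of Section 1 and the table of Section 2. Section 3 is needed only for the companion theorems. No result of [7] or [8] is assumed. Theorem numbers, and our correction, refer to the report [8]; we have not checked the wording of the journal version [6].

## 1 2-Partition inequalities

Let $(V,E)$ be the complete graph on $n$ nodes, and let $m=\binom n2$. As in [8], the size bounds satisfy $3\le F_L\le F_U$. An *sc-partition* is a partition of $V$ whose parts, called *subcliques*, have sizes between $F_L$ and $F_U$. A list of sizes is *feasible* if it belongs to some sc-partition.

The characteristic vector $w^\pi\in\{0,1\}^E$ of a partition $\pi$ has $w^\pi_{uv}=1$ exactly when $u$ and $v$ share a subclique. The polytope $\mathcal P^{lu}$, assumed nonempty, is the convex hull of these vectors over all sc-partitions. We write $w(D)$ for the sum of the entries of a vector $w$ over a set $D$, and $\delta(v)$ for the set of edges at $v$.

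Fix disjoint sets $S,T\subset V$ with $1\le |S|<|T|$. Put $\Delta=|T|-|S|$ and $R=V-(S\cup T)$. The 2-partition inequality is
$$c^\top w:=w(E(S,T))-w(E(S))-w(E(T))\le |S|. \tag{1.1}$$
We denote its face in $\mathcal P^{lu}$ by $P_{S,T}$. A partition, whatever its sizes, is *tight* if it satisfies (1.1) with equality.

These inequalities are due to Grötschel and Wakabayashi [3], who showed that they define facets when sizes are unrestricted. According to [8], the case of an upper bound alone is due to Sørensen [9], and that of a lower bound alone to Ji and Mitchell [4]. Ales, Knippel and Pauchet [1] treat a fixed number of subcliques. For two-sided bounds, the only earlier proof we know is that of Özsoy and Labbé.

Several of our ingredients are known. Lemma 1.1 is Lemma 7.1 of [8], proved here by the usual computation for hypermetric inequalities [2]. Lemma 1.2 records a construction from [8]. For moves of single nodes, Lemma 1.3 is a standard comparison of four partitions; see [1, Lemma 3.1] and the uses of Lemmas 6.1–6.3 of [7] in [8]. Trading a node of $S$ and a node of $T$ together for nodes of $R$ also occurs in [8], where it resolves degenerate cases.

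The simplification comes from using this trade as one of the two moves in the comparison. All nodes that stay in place then cancel, and the required relations between coefficients appear directly. This removes Lemma 6.4 of [7], the simultaneous equations, and the case distinctions on how $S$ is distributed.

Let $x\in\mathbb R^V$ equal $1$ on $T$, $-1$ on $S$ and $0$ on $R$, so that $c_{uv}=-x_ux_v$.

**Lemma 1.1.** *Every partition satisfies (1.1). A partition is tight if and only if $x(N)\in\{0,1\}$ for each of its subcliques $N$.*

*Proof.* We have $\sum_N x(N)^2=|S|+|T|-2c^\top w^\pi$ and $\sum_N x(N)=|T|-|S|$. Hence
$$2(|S|-c^\top w^\pi)=\sum_N x(N)\,(x(N)-1).$$
Since $x(N)$ is an integer, each term is nonnegative and vanishes exactly when $x(N)\in\{0,1\}$. □

Next we construct tight partitions. Let $\nu=(n_1,\dots,n_k)$ be a list of $k>\Delta$ integers, each at least 3, with sum $n$. For $a,b\in\{0,1,2\}$, put
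$$C_{a,b}(\nu)=\left\lfloor\frac{n_1-a}{2}\right\rfloor+\sum_{i=2}^{k-\Delta}\left\lfloor\frac{n_i}{2}\right\rfloor+\sum_{i=k-\Delta+1}^{k-1}\left\lfloor\frac{n_i-1}{2}\right\rfloor+\left\lfloor\frac{n_k-1-b}{2}\right\rfloor .$$
This quantity is nonincreasing in $a$ and $b$.

**Lemma 1.2.** *If $|S|\le C_{a,b}(\nu)$, there is a tight partition with sizes $\nu$ whose first subclique $A$ and last subclique $B$ satisfy*
$$x(A)=0,\qquad x(B)=1,\qquad |A\cap R|\ge a,\qquad |B\cap R|\ge b.$$
*If $n_1\ge a+2$, we may require that $A$ meets $S$. If moreover $n_k\ge b+3$ and $|S|\ge2$, we may require that $B$ meets $S$ too.*

*Proof.* Write $|S|=\mu_1+\dots+\mu_k$, where $\mu_i$ is an integer between $0$ and the $i$th term of $C_{a,b}(\nu)$. The extra hypotheses allow $\mu_1\ge1$, and then also $\mu_k\ge1$. Put $\mu_i$ nodes of $S$ and $\mu_i$ nodes of $T$ in subclique $i$. Add one node of $T$ to each of the last $\Delta$ subcliques, and fill the remaining places with $R$. □

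Here $B$ always meets $T$, and $A$ meets $T$ whenever it meets $S$. Permuting the nodes within $S$, within $T$ or within $R$ preserves all these properties.

**Remark 1.1.** If $|S|\le C_{1,1}(\nu)$, then some partition with sizes $\nu$ is not tight. Indeed, take $A$ meeting $S$, and exchange a node of $A\cap T$ with a node of $B\cap R$. Thus $P_{S,T}\ne\mathcal P^{lu}$ whenever such a list $\nu$ is feasible.

Let $A$ and $B$ be two subcliques of a partition $\pi$. A *move* transfers some nodes from $A$ to $B$ and some from $B$ to $A$. We record it as the vector $p\in\mathbb R^V$ that is $1$ on the nodes leaving $A$, $-1$ on the nodes leaving $B$, and $0$ elsewhere. Nodes are identified with their unit vectors, so the move $s+t-r$ sends $s,t$ to $B$ and $r$ to $A$.

A move $p$ lowers $|A|$ by $p(V)$ and $x(A)$ by $x^\top p$. It raises $|B|$ and $x(B)$ by the same amounts. For $g\in\mathbb R^E$, define the symmetric bilinear form
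$$\langle p,q\rangle=\sum_{u}\sum_{v\ne u}g_{uv}\,p_uq_v .$$

**Lemma 1.3.** *Let $p$ and $q$ be moves with disjoint supports. If $g^\top w$ has the same value on $\pi$ and on the three partitions obtained from it by $p$, $q$ and $p+q$, then $\langle p,q\rangle=0$.*

*Proof.* Let $y$ be $1$ on $A$, $-1$ on $B$ and $0$ elsewhere. For $u,v\in A\cup B$ we have $w_{uv}=(1+y_uy_v)/2$. So $g^\top w$ equals $\frac14\langle y,y\rangle$ plus a term that moves do not change. The move $p$ replaces $y$ by $y-2p$. With $f(y)=\langle y,y\rangle$, we get
$$0=f(y)-f(y-2p)-f(y-2q)+f(y-2p-2q)=8\langle p,q\rangle .\qquad\square$$

We always apply this lemma to a partition from Lemma 1.2, with moves satisfying
$$x^\top p=0,\qquad x^\top q\in\{0,-1\}. \tag{1.2}$$
Then $\{x(A),x(B)\}=\{0,1\}$ in all four partitions, so all four are tight.

## 2 The 2-partition inequalities with two flexible subcliques

The following is Theorem 7.1 of [8], whose bound (7.3) is exactly $C_{1,1}(\nu)$. The further assumptions listed there are not needed.

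**Theorem 2.1.** *Let $\nu=(n_1,\dots,n_k)$ be feasible, with $F_L<n_i<F_U$ for $i=1,k$. If $\Delta<k$ and $|S|\le C_{1,1}(\nu)$, then (1.1) defines a facet of $\mathcal P^{lu}$.*

*Proof.* The face is proper by Remark 1.1. It therefore suffices to show that $g$ is a multiple of $c$ whenever $g^\top w$ is constant on $P_{S,T}$.

Take any distinct nodes $r,r'\in R$, $s,s'\in S$ and $t,t'\in T$. If $|S|=1$, omit $s'$ and everything below that involves it. Since $n_1,n_k\ge4$, Lemma 1.2 shows that $|R|\ge2$ and gives a tight sc-partition with
$$r,s,t'\in A,\qquad r',s',t\in B.$$
Consider the following pairs of moves.

| $p$ | $q$ | $-\langle p,q\rangle$ |
|---|---|---|
| $r$ | $-r'$ | $g_{rr'}$ |
| $r$ | $-t$ | $g_{rt}$ |
| $-r'$ | $s$ | $g_{r's}$ |
| $s+t'-r'$ | $-t$ | $g_{st}+g_{tt'}-g_{r't}$ |
| $r-s'-t$ | $s$ | $g_{st}+g_{ss'}-g_{rs}$ |

Each row satisfies (1.2) and has $\{p(V),q(V)\}=\{1,-1\}$. So each of $p$, $q$ and $p+q$ changes $|A|$ and $|B|$ by at most one, and all four partitions are tight sc-partitions. By Lemma 1.3, the last column is zero.

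The nodes were arbitrary. Using the first three rows to simplify the last two, we obtain
$$g_e=0\ \text{ for every edge } e \text{ meeting } R,\qquad g_{tt'}=-g_{st},\qquad g_{ss'}=-g_{st}. \tag{2.1}$$
Now $g_{st}=-g_{tt'}=g_{st'}$ shows that $g_{st}$ depends on neither $s$ nor $t$. If $\lambda$ is its value, then (2.1) says that $g=\lambda c$. □

## 3 The 2-partition inequalities with prescribed subclique sizes

For the companion theorems we use moves that preserve sizes. Given a feasible list $\nu$, let $X(\nu)\subseteq P_{S,T}$ be the set of characteristic vectors of the tight partitions having these sizes, in any order. One proposition bounds its affine dimension in all the cases we need.

The normalization of $g$ below is taken from the proof of Theorem 7.6 in [8]. Padding with dummy nodes is a classical device in graph partitioning [5].

**Proposition 3.1.** *Let $\nu=(n_1,\dots,n_k)$ be feasible, with $\Delta<k$.*

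*(a) If $|S|\le C_{2,2}(\nu)$, and either $|S|=1$ or $n_1,n_k\ge4$, then $\dim X(\nu)\ge m-n-1$.*

*(b) If $|S|\le C_{2,1}(\nu)$ and $n_1=n_k+1$, then $\dim X(\nu)\ge m-2$.*

*Proof.* Let $W$ be the space of all $g$ for which $g^\top w$ is constant on $X(\nu)$. Then $\dim X(\nu)=m-\dim W$.

In case (a), fix a node $z\in R$. In case (b), add a new node $z$ to $R$, raise $n_k$ by one, and extend each $g\in W$ by zero on $\delta(z)$. The new sizes satisfy $|S|\le C_{2,2}$ and $n_1=n_k\ge4$, and deleting $z$ from the first or last subclique restores the original sizes, up to order.

In both cases, then, the current sizes satisfy the conditions in (a). Also, for $g\in W$, the value $g^\top w$ is constant over the tight partitions with these sizes that have $z$ in their first or last subclique.

By Lemma 1.2, $|R|\ge4$. Fix an edge $e^*$ inside $R-z$. Requiring $g$ to vanish on $\delta(z)\cup\{e^*\}$ imposes $n$ linear conditions in case (a), and one in case (b). It suffices to prove that every such $g\in W$ is a multiple of $c$, for then $\dim W\le n+1$ or $\dim W\le2$, respectively.

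In each row below, the nodes are distinct and otherwise arbitrary, with $r,r'\in R$, $v\in R\cup T$, $s,s'\in S$ and $t,t'\in T$. Lemma 1.2, with the indicated $(a,b)$, places the nodes with a plus sign in $A$ and those with a minus sign in $B$. The last row is used only if $|S|\ge2$, and it alone needs $n_1,n_k\ge4$.

| $(a,b)$ | $p$ | $q$ | $-\langle p,q\rangle$ |
|---|---|---|---|
| $(2,2)$ | $z-r$ | $r'-v$ | $g_{rr'}-g_{rv}$ |
| $(1,2)$ | $z-r$ | $s-r'$ | $g_{rs}-g_{rr'}$ |
| $(1,2)$ | $s+t'-r-r'$ | $z-t$ | $g_{st}+g_{tt'}-g_{rt}-g_{r't}$ |
| $(2,1)$ | $r+r'-s'-t$ | $s-z$ | $g_{st}+g_{ss'}-g_{rs}-g_{r's}$ |

These moves satisfy (1.2), preserve sizes and keep $z$ in $A\cup B$. By Lemma 1.3, the last column is zero.

The first two rows show that, for each $r\in R-z$, all edges at $r$ other than $rz$ have a common coefficient $\gamma_r$. Since $\gamma_r=g_{rr'}=\gamma_{r'}$, all these coefficients equal $g_{e^*}=0$. The last two rows now give (2.1), so $g$ is a multiple of $c$. □

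When the number of subcliques can vary, we gain one more dimension by dissolving a subclique, as in [8]. For $k>\Delta$, put
$$M_k=(k-\Delta)\left\lfloor\frac{F_L}{2}\right\rfloor+\Delta\left\lfloor\frac{F_L-1}{2}\right\rfloor .$$

**Lemma 3.1.** *If $(k+1)F_L\le n\le kF_U$, $\Delta<k$ and $|S|\le M_k$, then $\dim P_{S,T}>\dim X(\nu)$ for every feasible list $\nu$.*

*Proof.* Since $|S\cup T|\le 2M_k+\Delta\le kF_L$, there is a set $Z\subseteq R$ of $F_L$ nodes. Write $n-F_L$ as a sum of $k$ sizes between $F_L$ and $F_U$. These sizes have $C_{0,0}\ge M_k$, so Lemma 1.2 gives a tight partition of $V-Z$.

We can add $Z$ as a new subclique. Since $n\le kF_U$, we can instead distribute it among the existing subcliques. Both results are tight sc-partitions. The first operation adds $\binom{F_L}2$ to $w(E)$, and the second adds at least $F_L^2$. So $w(E)$, which is constant on $X(\nu)$, is not constant on $P_{S,T}$. □

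It remains to choose the sizes for each theorem. The face will always be proper by Remark 1.1, so we only need $\dim P_{S,T}\ge\dim\mathcal P^{lu}-1$. Note that $F_U>F_L$ whenever $n$ fails to be a multiple of $F_L$ or of $F_U$.

**Theorem 3.1.** *Let $\mathcal P^{lu}$ be full-dimensional. Suppose that either*

*(i) $n=(k+1)F_L+1$, or*

*(ii) $F_U-F_L\ge2$ and $k=\lceil n/F_U\rceil$.*

*If $\Delta<k$ and $|S|\le M_k$, then (1.1) defines a facet of $\mathcal P^{lu}$.*

*Proof.* Since $w(E)$ is not constant on $\mathcal P^{lu}$, there are at least two feasible lists, up to order.

(i) The only feasible list with more than $k$ entries is $\nu=(F_L+1,F_L,\dots,F_L)$, of length $k+1$. Hence another list has at most $k$ entries, and $n\le kF_U$. We have $C_{2,1}(\nu)=M_{k+1}-1\ge M_k$. Proposition 3.1(b) and Lemma 3.1 give $\dim P_{S,T}\ge m-1$.

(ii) Suppose first that $jF_L+2\le n\le jF_U-2$ for some $j\ge k$. Then some feasible list of length $j$ has its first and last entries strictly between the bounds. It has $C_{1,1}\ge M_j\ge M_k$, so Theorem 2.1 applies.

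Otherwise, the feasible list of length $k$ is unique up to order. No shorter list is feasible, so a longer one is, and $(k+1)F_L\le n\le kF_U$. The failure of the condition for $j=k$ and $j=k+1$ now gives
$$kF_U-1\le n\le(k+1)F_L+1.$$
If $n=(k+1)F_L=kF_U$, then each sc-partition has subcliques of equal size. This forces $w(\delta(u))=w(\delta(v))$ on $\mathcal P^{lu}$, contrary to full-dimensionality. So either (i) applies or $n=kF_U-1$.

In the latter case, take $\nu=(F_U,\dots,F_U,F_U-1)$. Since $F_U\ge F_L+2$, comparing terms gives $C_{2,1}(\nu)\ge M_k$, and we conclude as in (i). □

Part (i) contains Theorem 7.2 of [8], whose $k$ is our $k+1$ and whose bound (7.14) is at most $M_k$. Of its hypothesis (FD-2) we use only $n\equiv1\pmod{F_L}$, which is explicit in the subclique sizes chosen in its proof. Part (ii) contains Theorem 7.3, whose bound is $M_k-1$, and does not need (FD-3) or (FD-4).

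**Theorem 3.2.** *Let $\dim\mathcal P^{lu}\le m-1$. Suppose that either $n=kF_L+1$ and $\nu=(F_L+1,F_L,\dots,F_L)$, or $n=kF_U-1$ and $\nu=(F_U,\dots,F_U,F_U-1)$. If $\Delta<k$ and $|S|\le C_{2,1}(\nu)$, then (1.1) defines a facet of $\mathcal P^{lu}$.*

*Proof.* The list $\nu$ is feasible, and Proposition 3.1(b) gives $\dim P_{S,T}\ge m-2$. □

This contains Theorem 7.4 of [8]. Its bound (7.19) equals $C_{2,1}(\nu)$ in the first case. In the second, it has $\lfloor (F_U-4)/2\rfloor$ in place of our last term $\lfloor (F_U-3)/2\rfloor$.

If every subclique of every sc-partition has size $F$, then $\mathcal P^{lu}$ satisfies the $n$ equations $w(\delta(v))=F-1$. They are independent, because multipliers with $\alpha_u+\alpha_v=0$ for all $u\ne v$ must vanish. So $\dim\mathcal P^{lu}\le m-n$ in that case.

**Theorem 3.3.** *Let $\dim\mathcal P^{lu}=m-(n-1)$ and $n=(k+1)F_L$. If $\Delta<k$ and $|S|\le M_k-1$, then (1.1) defines a facet of $\mathcal P^{lu}$.*

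*Proof.* By the preceding observation, $(F_L,\dots,F_L)$ is not the only feasible list. Hence $kF_L+2\le n\le kF_U$, and there is a feasible list $\nu$ of length $k$ with $n_1,n_k\ge F_L+1\ge4$. It has $C_{2,2}(\nu)\ge M_k-1$. Proposition 3.1(a) and Lemma 3.1 give $\dim P_{S,T}\ge m-n$. □

This contains Theorem 7.5 of [8], whose $k$ is our $k+1$ and whose bound (7.23) is at most $M_k-1$.

**Theorem 3.4.** *Let $\dim\mathcal P^{lu}\le m-n$ and $n=kF$, where $F\in\{F_L,F_U\}$. Suppose that $\Delta<k$ and $|S|\le C_{2,2}(F,\dots,F)$. Then (1.1) defines a facet of $\mathcal P^{lu}$ if and only if $F\ge4$ or $|S|=1$.*

*Proof. Sufficiency:* Apply Proposition 3.1(a) to $(F,\dots,F)$.

*Necessity:* Let $F=3$ and $|S|\ge2$. We have $C_{2,2}(3,\dots,3)=k-2$ for every $\Delta$, so $k\ge4$. Apply Proposition 3.1(a) and Remark 1.1 to a 2-partition inequality on sets of sizes 1 and 2. They show that the partitions into triples span an affine space of dimension at least $m-n$. This space must be the affine hull of $\mathcal P^{lu}$. Hence $w(\delta(v))=2$ on $\mathcal P^{lu}$ for all $v$, and every sc-partition consists of triples.

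A triple $N$ containing two nodes $s,s'\in S$ has $x(N)<0$. By Lemma 1.1, $P_{S,T}$ lies in the proper face given by $w_{ss'}=0$. The inclusion is strict: a partition with a triple $\{s,r,r'\}$, where $r,r'\in R$, lies in that face and is not tight. So $P_{S,T}$ is not a facet. □

**Remark 3.1.** The bound in Theorem 3.4 is (7.28) of [8]. Theorem 7.6 and Corollary 7.3 of [8] omit the condition "$F\ge4$ or $|S|=1$", and are therefore false as stated. A counterexample is $n=12$, $F_L=F_U=3$, $|S|=2$, $|T|=3$. The proof in [8] asks for $\mu_1>0$ and $2\mu_1+2\le F$, which is impossible when $F=3$.

Finally, we recover Corollaries 7.1 and 7.2 of [8], and the corrected form of its Corollary 7.3.

**Corollary 3.1.** *If $|T|=|S|+1\ge2$ and $|R|\ge4$, then (1.1) defines a facet of the equi-partition polytope, for which $F_L=\lfloor n/2\rfloor$ and $F_U=\lceil n/2\rceil$.*

*Proof.* If $n=2h+1$, then $w(E)$ is constant and $1\le|S|\le h-2=C_{2,1}(h+1,h)$, so Theorem 3.2 applies. If $n=2h$, then $1\le|S|\le h-3=C_{2,2}(h,h)$, so $h\ge4$ and Theorem 3.4 applies. □

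**Corollary 3.2.** *Consider the $k$-way equi-partition polytope, for which $F_L=F_U=F\ge3$ and $n=kF$. Suppose that $\Delta<k$ and $1\le|S|\le C_{2,2}(F,\dots,F)$. Then (1.1) defines a facet if and only if $F\ge4$ or $|S|=1$.*

*Proof.* This polytope has dimension at most $m-n$, so Theorem 3.4 applies. □
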